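# Exact Sampling from Kronecker Family Models in Optimal Time and Logarithmic Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Kronecker Product Graph Model (KPGM) and its mixed variant (mKPGM) describe a network on $N_v=b^K$ vertices by $K$ small seed matrices. Exact KPGM samplers spend at least order $K$ time on each edge, and the known way to avoid this cost uses tables of size $N_v^{\Omega(1)}$. We show that neither expense is necessary. For constant $b$ and arbitrary, possibly level-dependent seeds with $O(\log N_v)$-bit rational entries, we sample both models exactly in expected time $O(K+\mu)$, where $\mu$ is the expected number of edges. This is the size of the input plus the size of the output. The algorithms run on a word RAM with fair random bits and, with high probability, use $O(K)$ words of working memory. We also sample exactly from a KPGM conditioned on having $m$ edges, in expected time $O(K+m+H)$, where $H\le3\mu$ counts the vertex pairs of probability above $1/3$. Two tools drive the results: an exact construction of four biased coins from three, and a rejection rule that turns Pareto samples into conditional Bernoulli samples with constant probability. Finally, we prove that for level-dependent seeds, a stateless sampler needs a table of size $N_v^{\Omega(1)}$ to draw each edge in constant time.**

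## I. Introduction

Random graph models serve as benchmarks and as null hypotheses for observed networks. Benchmarks call for fast samplers, and hypothesis tests call for samplers that follow the model exactly. For Kronecker models the two demands have been hard to meet together. Moreno, Pfeiffer, Neville and Kirshner [1] showed that the popular edge-by-edge (R-MAT) generators do not produce the KPGM distribution, even after conditioning on the number of edges. Their main theorem is that sampling groups of equally likely vertex pairs does produce it. Their method needs one repeated seed and takes time $O(K|\mathbf U|+K\mu)$, where $|\mathbf U|=\binom{b^2+K-1}{K}$ and binomial draws are counted at unit cost.

Later work extended grouping to other models [2] and replaced the binomial draws by geometric jumps [3], still handling $K$ digits separately for each edge. Hübschle-Schneider and Sanders [4] reached constant time per edge with a table of size $N_v^{\alpha}$, but for the R-MAT distribution. Most recently, Liu, Zhang and Li [5] gave an exact sampler for joins with product probabilities. A KPGM is a join of $K$ small relations, so their method costs $O(K+K\mu)$ on a real RAM with exact logarithms. Merging levels into tables as in [4] turns this into $O(N_v^\alpha+\mu)$ for any fixed $\alpha>0$. That combination is the strongest baseline we know.

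We improve on these bounds as shown in Table I. Throughout, $b$ is constant, seed entries are $O(\log N_v)$-bit rationals, and a vertex is written as its packed string of $K$ digits.

**TABLE I. Samplers for the KPGM**

| Method | Expected time | Working memory | Exact |
|---|---|---|---|
| Grouping [1], one seed | $O(K^{b^2}+K\mu)$ | groups and edge set | given exact binomials |
| R-MAT tables [4] | $O(N_v^\alpha+\mu)$ | $O(N_v^\alpha)$ | no |
| Join sampling [5] | $O(K+K\mu)$ | $O(K+\mu)$ | on a real RAM |
| [5] with tables | $O(N_v^\alpha+\mu)$ | $O(N_v^\alpha+\mu)$ | on a real RAM |
| **Theorem 2** | $O(K+\mu)$ | $O(K)$ w.h.p. | on a word RAM |

Our time bound is linear in input plus output for every value of $\mu$. When $\mu$ is polynomial in $N_v$, the combined baseline is also linear. In that range our gains are an exponential reduction in memory and exactness with finite words. Theorem 3 gives the same bounds for the mKPGM.

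We also treat the KPGM conditioned on exactly $m$ edges, which [1] showed is missed by edge-by-edge generation. Theorem 5 samples it exactly in expected time $O(K+m+H)$, where $H$ counts the vertex pairs of probability above $1/3$. This is $O(K+m)$ whenever $m=\Omega(\mu)$ or the seed entries are bounded away from 1. Theorem 6 shows that stateless table lookup cannot achieve our time and space bounds together.

The results are asymptotic. We have not optimized constants and report no experiments. All proofs are in the appendix.

## II. Background

### A. Kronecker Product Graph Model

**Model:** Let $\Theta_1,\dots,\Theta_K\in[0,1]^{b\times b}$ be the seeds. The original model [6] takes them equal, while noisy versions [7] let them differ. Put $q=b^2$ and write the entries of $\Theta_k$ as $\theta_k(a)$ for *symbols* $a\in[q]$. An ordered vertex pair is then a *cell* $x\in[q]^K$. Each cell is an edge, independently, with probability
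$$\pi(x)=\prod_{k=1}^K\theta_k(x_k).$$
With $S_k=\sum_a\theta_k(a)$, the expected number of edges is $\mu=\prod_kS_k$. We assume $\mu>0$, since otherwise the graph is empty. Let $H=|\{x:\pi(x)>1/3\}|$, so that $H\le3\mu$.

**Fixed number of edges:** Let $o_x=\pi(x)/(1-\pi(x))$ be the *odds* of $x$. Conditioned on $m$ edges, the graph contains all cells of probability 1. The set of its other edges has probability proportional to the product of their odds.

### B. Mixed Kronecker Product Graph Model

**Model:** The mKPGM [8] has a tying parameter $1\le\ell\le K$. The graph $G_\ell$ is a KPGM on the first $\ell$ seeds. For $k>\ell$, each edge $z$ of $G_{k-1}$ independently produces each edge $za$ of $G_k$ with probability $\theta_k(a)$. The output $G_K$ again has $\mu$ edges in expectation.

**Complexity:** The sampler of [1] builds every layer. Its bound for the tied levels is linear in $\mu$ when the layers grow geometrically. For general seeds, the intermediate layers can be much larger than $G_K$.

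### C. Model of Computation

**Machine:** We use a word RAM with word length $w=\Theta(K)=\Theta(\log N_v)$. Integer arithmetic, shifts, Boolean operations and drawing $w$ fair bits take unit time. Seed entries are ratios of $O(w)$-bit integers. Hidden constants may depend on $b$.

A vertex is stored with $\lceil\log_2b\rceil$ bits per digit, which gives its usual index when $b$ is a power of two. Since $O(1)$ words can act as one, we assume that a cell fits in a word. Edges are written, in no particular order, to an output that does not count as working memory.

**Standard tools:** We use the following facts.

- The highest and lowest 1 of a word can be found in $O(1)$ time [9], and $O(w)$ keys of $O(w)$ bits can be sorted in $O(w)$ time [10].
- The $n$ largest keys of a heap-ordered tree of bounded degree can be found in $O(n)$ time, exploring from the root [11], [12, Theorem 3.4].
- Selection from a list takes linear time. Finding the duplicates in a list takes linear space and expected linear time, by universal hashing.

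**Exact coins:** Fix a large constant $c$. Call a real number *available* if it is known to within $2^{-cw}$ and, for each $j\ge2$, can be computed to within $2^{-jcw}$ in time $(jw)^{O(1)}$. A coin of available bias is flipped by comparing the bias with a uniform variable whose digits are drawn on demand, as in [13]. Stage $j$ fails to settle the comparison with probability $O(2^{-jcw})$. The flip is therefore exact and takes $O(1)$ expected time. We call any stage after the first a *refinement*. Lemma 4 in the appendix verifies that all biases used below are available.

## III. Sampling All Levels at Once

A *coin word* with biases $p_1,\dots,p_w$ is a word of independent bits in which bit $i$ equals 1 with probability $p_i$. We call the bit positions *lanes*. The familiar way to draw biased bits processes the binary digits of the bias with Boolean operations and repairs the rounding error by a sparse correction [14]. This takes $O(\log w)$ time per word. We reduce the amortized cost to $O(1)$.

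### A. Representation

Let $\delta=2^{-9}$. For $y\in[0,1/2]$ define the randomized rounding
$$\langle y\rangle=\delta\big(\lfloor y/\delta\rfloor+Z\big),$$
where $Z$ is a coin whose bias is the fractional part of $y/\delta$. It has mean $y$ and lies within $\delta$ of $y$.

Given $p\le1/2$, take independent roundings $X=\langle p\rangle$, $Y=\langle p(1-p)^2\rangle$ and $Y'=\langle p^3\rangle$. For a nonzero $v\in\{0,1\}^4$ with $|v|$ ones, put
$$Q(v)=\begin{cases}(1-X)Y&|v|=1,\\ XY&|v|=2,\\ (1-X)Y'&|v|=3,\\ XY'&|v|=4.\end{cases}\tag{1}$$
Give the remaining mass to $v=0000$.

**Lemma 1.** *For every outcome of the three roundings, $Q$ is a probability distribution whose values are multiples of $2^{-18}$. Averaged over the roundings, a draw from $Q$ consists of four independent coins of bias $p$.*

Thus three biased coins and 18 fair bits yield four coins of bias $p$. For $p>1/2$ we work with $1-p$ and negate the outputs. Simulating an event from an unbiased estimate of its probability is a standard device [15]. What matters in (1) is that it returns more biased coins than it consumes.

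### B. Algorithm

We apply Lemma 1 recursively, in all lanes at once. Take a ternary tree of depth $L=\lceil\log_{4/3}\log_2w\rceil$. The root holds the target biases, rounded to $O(\log w)$ digits. The three children of a node hold, lane by lane, the biases of its three rounding coins.

**Algorithm 1** Next coin word

**Require:** a tree node $u$

1. **if** $u$ is a leaf, draw a word digit by digit and return it
2. **if** the buffer of $u$ is empty **then**
3. &emsp;request one word from each child of $u$
4. &emsp;apply (1) in every lane and buffer the four resulting words
5. remove one word from the buffer and return it

Line 4 evaluates a fixed Boolean circuit, at one word operation per gate. To undo the rounding at the root, we redraw an expected $O(1)$ lanes of each word individually. The proof of Theorem 1 gives the details.

### C. Complexity

For each output word, depth $i$ of the tree supplies about $(3/4)^i$ words in total. The internal nodes therefore contribute a convergent series. The leaves contribute $O((3/4)^L\log w)=O(1)$.

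### D. Analysis

**Theorem 1.** *For any available biases $p_1,\dots,p_w$, there is a stream of independent coin words with exactly these biases. If $N$ words are requested, possibly adaptively, the expected total time including preprocessing is $O(w+\mathbb EN)$. Apart from refinements, the stream occupies $O(w)$ words.*

In particular, we can draw a cell with probability $\pi(x)/\mu$ in amortized constant time. Use one stream for each symbol $a$. In it, give level $k$ the bias $\theta_k(a)/\sum_{a'\ge a}\theta_k(a')$, or 0 if $\theta_k(a)=0$. Let $x_k$ be the least $a$ whose word shows a 1 at level $k$. A constant number of Boolean operations and shifts produce the masks $I^a=\{k:x_k=a\}$ and the packed cell $x$. We call this a *symbol draw*.

## IV. Optimal Sampling for KPGM

Like [5], we flip likely cells directly and obtain the others by thinning a Poisson process. Two obstacles are specific to our time bound. We cannot spend $K$ steps locating each likely cell, and we cannot spend $K$ steps evaluating $\pi(x)$ for each proposal.

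### A. Representation

At each level fix a symbol of maximum value, the *mode*. Let $r_k(a)=\theta_k(a)/\max_{a'}\theta_k(a')$. Let $\rho_k$ be the maximum and $u_k$ the sum of $r_k(a)$ over the non-modal symbols. In this section and in Section VI, renumber the levels so that
$$\rho_1\ge\dots\ge\rho_K\ge\rho_{K+1}:=0.$$
Digits keep their original positions in the word. For each $k$ we store a mask of the levels after $k$.

A *box* $z$ of depth $k$ is the set of cells with a given prefix of length $k$. *Splitting* it gives its $q$ children. Its *head* is the cell that completes the prefix with modes, and $h(z)$ is the probability of the head. The other cells form its *tail*. Put $W_K=0$ and $W_{k-1}=W_k+u_k(1+W_k)$, so that $1+W_k=\prod_{j>k}(1+u_j)$. Then
$$\kappa(z)=h(z)\rho_{k+1},\qquad D(z)=h(z)W_k$$
are the largest probability in the tail (the *key*) and the total probability of the tail. Neither increases from a box to its children.

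An *estimate* $\tilde y$ of $y\ge0$ is a floating-point number in $[y,4y/3]$. Estimates affect the work done, but not the output distribution.

Finally, give the cells independent *arrival times* $T_x$ with
$$\Pr(T_x\le t)=p_x(t):=\frac{t\pi(x)}{1+(t-1)\pi(x)},\qquad t>0.\tag{2}$$
The cells that arrive by time 1 form a KPGM sample. Section VI uses other horizons.

### B. Algorithm

**Algorithm 2** Arrivals in a tail

**Require:** a box $z$, a number $0<\tau\le1/2$ with $\kappa(z)\le\tau$, and $0<\Lambda\le1/(2\tau)$

1. draw $N\sim\mathrm{Poisson}(2\Lambda D(z))$
2. **repeat** $N$ times
3. &emsp;draw a tail cell $x$ with probability $\pi(x)/D(z)$, and $t$ uniform on $(0,\Lambda)$
4. &emsp;**loop**
5. &emsp;&emsp;with probability $1/3$, keep $(x,t)$ and leave the loop
6. &emsp;&emsp;flip a coin $C\in\{0,1\}$ of bias $\pi(x)/\tau$
7. &emsp;&emsp;with probability $1/2+(t-1)\tau C$, discard $(x,t)$ and leave the loop
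8. return each kept cell once, with its earliest kept time

Lines 4 to 7 are a two-coin procedure in the style of [16]. They use $\pi(x)$ only through the coin in line 6, which we flip with coin words and without computing $\pi(x)$.

**Algorithm 3** Sampling for KPGM

**Require:** $\Theta_1,\dots,\Theta_K$

1. put the root box on a stack
2. **while** the stack is not empty, pop a box $z$
3. &emsp;**if** $\tilde\kappa(z)>1/2$ or $\tilde D(z)>K$, push the children of $z$
4. &emsp;**else** output the head with probability $h(z)$, and output the cells returned by Algorithm 2 with $\tau=1/2$ and $\Lambda=1$

Line 4 needs only the cells, so no times are compared.

### C. Complexity

Because the levels are sorted, each split caused by the first test in line 3 reveals a new likely cell. The second test causes $O(\mu/K)$ splits per level. Hence there are $O(1+\mu)$ boxes. The second test also keeps every tail small, so duplicates can be removed one box at a time.

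### D. Analysis

**Lemma 2.** *Split $n\ge1$ boxes that form a set closed under taking parents. The resulting partition has $1+(q-1)n$ boxes. At least $n+1$ of its heads have probability at least the smallest key of a split box. In particular, at most $H$ boxes have key above $1/3$.*

**Lemma 3.** *Algorithm 2 returns the tail cells with $T_x\le\Lambda$, and their times, with the joint distribution given by (2). After $O(K)$ preprocessing shared by all boxes, it uses an expected $O(1+\Lambda D(z))$ operations and coin words.*

**Theorem 2.** *In the model of Section II-C, with $b$ constant and arbitrary seeds $\Theta_1,\dots,\Theta_K$, Algorithm 3 samples exactly from the KPGM in expected time $O(K+\mu)$. With probability $1-O(1/N_v)$ it uses $O(K)$ words of working memory.*

The time bound is optimal in the worst case. A sampler writes $\mu$ edges on average. It must also inspect every seed before writing any edge, since an unread seed could be zero.

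## V. Optimal Sampling for mKPGM

### A. Representation

Call an edge of $G_k$ *live* if it has a descendant in $G_K$. An edge of $G_k$ is live with probability $s_k$, where
$$s_K=1,\qquad s_{k-1}=1-\prod_a\big(1-\theta_k(a)s_k\big).$$
We generate only live edges and decompose them into leftmost lines of descent, as in Geiger's construction of conditioned branching processes [17]. The choices along one line are independent across levels, so a whole line costs $O(1)$ coin words.

For each symbol $a$ we use two streams, $F^a$ and $Z^a$. At a level $j>\ell$, the stream $Z^a$ has bias $\theta_j(a)s_j$. The stream $F^a$ has bias
$$\frac{\theta_j(a)}{\sum_{a'\ge a}\theta_j(a')\prod_{a\le a''<a'}\big(1-\theta_j(a'')s_j\big)},\tag{3}$$
or 0 if $\theta_j(a)=0$. Let $\bar s\le1$ be an $O(w)$-bit rational with
$$\max(s_\ell,\,q^{-K}/2)\le\bar s\le s_\ell+q^{-K}.$$

### B. Algorithm

**Algorithm 4** Sampling for mKPGM

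**Require:** $\Theta_1,\dots,\Theta_K$, $\ell$

1. **for** each edge produced by Algorithm 3 on $\bar s\Theta_1,\Theta_2,\dots,\Theta_\ell$
2. &emsp;push it on a stack with probability $s_\ell/\bar s$
3. &emsp;**while** the stack is not empty, pop an edge $z$, say of level $k$
4. &emsp;&emsp;draw one word from each $F^a$ and each $Z^a$
5. &emsp;&emsp;for all $j>k$ at once, let $x_j$ be the least $a$ with $F^a_j=1$
6. &emsp;&emsp;output $zx_{k+1}\cdots x_K$
7. &emsp;&emsp;in order of increasing $j>k$, push $zx_{k+1}\cdots x_{j-1}a$ for each $a>x_j$ with $Z^a_j=1$

Lines 1 and 2 generate the live edges of $G_\ell$. Lines 4 to 6 follow one line of descent, and line 7 records the live edges that branch from it.

### C. Complexity

The pairs $(j,a)$ in line 7 are the ones of the words $Z^a\wedge\bigvee_{a'<a}F^{a'}$ at levels above $k$. Each push therefore costs $O(1)$, and each pop outputs a new edge.

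### D. Analysis

**Theorem 3.** *Under the assumptions of Theorem 2 and for every $\ell$, Algorithm 4 samples exactly from the mKPGM in expected time $O(K+\mu)$. With probability $1-O(1/N_v)$ it uses $O(K)$ words of working memory.*

## VI. Sampling a KPGM with a Fixed Number of Edges

### A. Representation

Taking the first $m$ arrivals under (2) is Rosén's Pareto sampling [18]. It only approximates the conditional distribution. Bondesson, Traat and Lundqvist [19] proposed correcting Pareto samples by rejection. We give a rejection rule that evaluates only two odds, and we bound its acceptance probability uniformly over all weights.

Fix a horizon $\Lambda\in(0,\infty]$, a number $\gamma\ge1$, and a reference set $M$ of $m$ cells such that
$$o_e\le\gamma\,o_f\qquad\text{for all }e\notin M,\ f\in M.\tag{4}$$
A *trial* rejects if fewer than $m$ cells arrive by time $\Lambda$. Otherwise let $E$ be the set of the first $m$ arrivals, $e$ the last of them, and $t=T_e$. If $e\in M$, put $f=e$. If not, choose $f$ uniformly from $M\setminus E$. The trial accepts $E$ with probability
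$$\frac{1-p_f(t)}{\gamma\,(1-p_e(t))}=\frac{1+to_e}{\gamma\,(1+to_f)},\tag{5}$$
which is at most 1 by (4).

### B. Algorithm

We make the estimated keys heap-ordered by capping each at its parent's estimate. Ties favor smaller depth, and division by zero gives $\infty$.

**Algorithm 5** Sampling for KPGM with $m$ edges

**Require:** $\Theta_1,\dots,\Theta_K$, and $m\ge1$ with $\Pr(m\text{ edges})>0$

1. select the set $\mathcal B$ of the $32m$ boxes of largest estimated key (all boxes, if there are fewer)
2. let $\tau=\min\{1/2,\ \min_{z\in\mathcal B}\tilde\kappa(z)\}$
3. split the boxes of $\mathcal B$ with positive key, and all boxes with $\tilde\kappa>1/2$
4. **if** $m$ is the number of cells of probability 1, or the number of cells of positive probability, return those cells
5. let $D$ be the total probability of the tails in the partition, and $\Lambda=\min\{1/(2\tau),\,16m/\tilde D\}$
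6. let $M$ be the $m$ heads of largest estimated odds
7. repeat trials with $\gamma=4$ until one accepts, and return its set $E$

In a trial, each head $x$ receives the time $U/((1-U)o_x)$ for a fresh uniform $U$. Each tail of positive probability is handled by Algorithm 2.

### C. Complexity

Line 1 is selection from a heap-ordered tree. By Lemma 2, line 3 leaves $O(m+H)$ boxes. The choice of $\Lambda$ limits a trial to an expected $O(m)$ proposals, and the first $m$ arrivals are found by linear-time selection.

### D. Analysis

The first theorem uses no Kronecker structure. Write $T_{(m)}$ for the $m$th smallest arrival time.

**Theorem 4.** *Take finitely many items with odds in $(0,\infty)$, an integer $m\ge1$ smaller than their number, and a set $M$ satisfying (4). Conditioned on acceptance, a trial returns each $m$-set $E$ with probability proportional to $\prod_{x\in E}o_x$. It accepts with probability at least*
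$$\frac1\gamma\Big(\frac12-\Pr(T_{(m)}>\Lambda)\Big).$$

In particular, if $M$ consists of the $m$ items of largest odds, $\gamma=1$ and $\Lambda=\infty$, then a trial accepts with probability at least $1/2$.

**Theorem 5.** *Under the assumptions of Theorem 2, let $m\ge1$ be any edge count of positive probability. Algorithm 5 samples exactly from the KPGM conditioned on $m$ edges, in expected time $O(K+m+H)$.*

Algorithm 5 stores its sample, so the $O(K)$ memory bound does not apply to it.

## VII. Limits of Table-Based Edge-by-Edge Sampling

Algorithm 1 shares work between consecutive draws. We show that, with little memory, some sharing is unavoidable.

A *stateless sampler* stores a read-only table of $A$ words, $2\le A<2^w$, which may depend arbitrarily on the seeds. Each call uses fresh random bits, reads table entries adaptively, and returns a cell $x$ with probability exactly $\pi(x)/\mu$. It has no other access to the seeds and no memory of earlier calls. Computation is free. Alias tables for blocks of levels, the basic scheme of [4], have this form.

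**Theorem 6.** *Let $b=2$ and $w=\Theta(K)$. Suppose a stateless sampler reads at most $t\ge1$ words per call in expectation, for all level-dependent seeds with $\mu=N_v$. Then $\log_2A\ge K\,2^{-O(t)}$.*

Constant time per edge thus forces $A=N_v^{\Omega(1)}$, and a table of $K^{O(1)}$ words forces $\Omega(\log K)$ reads per edge. Our symbol draws have the same distribution, use $O(K)$ words, and take amortized constant time.

## VIII. Conclusions

For constant seed size, we have shown that: (1) the KPGM and the mKPGM can be sampled exactly from fair bits in expected time linear in input plus output, (2) with high probability this needs only $O(\log N_v)$ words of working memory, and (3) the KPGM with exactly $m$ edges can be sampled in expected time $O(K+m+H)$.

Three questions remain open: removing the term $H$, conditioning the mKPGM on its number of edges at similar cost, and obtaining optimal bounds when $b$ grows.

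## Appendix

**Proof of Lemma 1:** The two factors of each $Q(v)$ in (1) are independent, so
$$\mathbb EQ(v)=p^{|v|}(1-p)^{4-|v|}\qquad(v\ne0).$$
Each factor lies in $[0,1]$, is a multiple of $\delta$, and is within $\delta$ of its mean. Hence $Q(v)$ is a multiple of $2^{-18}$, and $0\le Q(v)\le\mathbb EQ(v)+2\delta$. Summing over the 15 nonzero vectors,
$$\sum_{v\ne0}Q(v)\le1-(1-p)^4+30\delta\le\frac{15}{16}+\frac{30}{512}<1.$$
So $Q$ is a distribution, and by subtraction $\mathbb EQ(0)=(1-p)^4$. ∎

**Proof of Theorem 1:** First suppose that every bias is a dyadic number with $d=O(\log w)$ digits, counting the integer digit.

*Preprocessing.* We store a vector of biases as *planes*, where plane $i$ is the word holding digit $i$ of every lane. To build the planes of the root, take each residue class of lanes modulo $d$. Pack its biases into $O(1)$ words, with the bias of lane $k$ starting at position $k$. These fields do not overlap. One shift and one mask per class then assemble a plane. The total cost is $O(w+d^2)$.

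A child's bias is the fractional part of $2^9$ times an integer polynomial of degree at most 3 in its parent's bias, after complementing if needed. So biases at depth $i$ have at most $3^id$ digits. Schoolbook arithmetic circuits, evaluated on planes, compute all of them exactly with $O(3^L(3^Ld)^2)=(\log w)^{O(1)}$ word operations.

*Distribution.* A leaf compares, in each lane, the digits of the bias with fresh fair bits. It stops when all lanes are decided. Each round decides each open lane with probability $1/2$, so the draw is exact and takes $O(\log w)$ expected rounds.

At an internal node, the four outputs of a lane are a fixed function of $O(1)$ bits: the complement flag, three integer parts, three coins and 18 fair bits. Distinct lanes and distinct executions of line 4 use independent inputs. By Lemma 1 and induction from the leaves, every node emits independent coin words with its own biases.

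*Time.* If the root supplies $N$ words, each node of depth $i$ supplies $\lceil N/4^i\rceil$. The cost of a leaf draw is independent of the decision to start it. The expected total is therefore
$$O\Big(\sum_{i<L}3^i\big(1+4^{-i}\,\mathbb EN\big)+3^L\big(1+4^{-L}\,\mathbb EN\big)\log w\Big)=O(w+\mathbb EN).$$

*General biases.* Let $\varepsilon$ be the power of two in $(1/(2w),1/w]$. Choose a dyadic $a_i$ with $O(\log w)$ digits and $|a_i-p_i|\le\varepsilon^2/4$. Put $\hat p_i=0$ if $a_i<\varepsilon/2$, put $\hat p_i=1$ if $a_i>1-\varepsilon/2$, and put $\hat p_i=a_i$ otherwise. In each case
$$p_i'=\hat p_i+(p_i-\hat p_i)/\varepsilon\in[0,1],\qquad p_i=(1-\varepsilon)\hat p_i+\varepsilon p_i'.$$
Draw one word with biases $\hat p_i$ and one with bias $\varepsilon$ in every lane. In each lane where the second word has a 1, replace the bit of the first by an individual coin of bias $p_i'$. The result has exactly the required distribution. The expected number of replacements is at most 1. Each takes $O(1)$ expected time, because computing $p_i'$ from $p_i$ loses only $O(\log w)$ bits of precision. ∎

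**Proof of Lemma 2:** Each split adds $q-1$ boxes. The head of the root has probability at least every key. Splitting a box $z$ of depth $k$ preserves all existing heads and creates a new head of probability $h(z)\rho_{k+1}=\kappa(z)$. The last claim follows because the boxes of key above $1/3$ are closed under taking parents. ∎

**Proof of Lemma 3:** *Distribution.* We have $|(t-1)\tau|\le1/2$ and $\pi(x)\le\tau$, so the probabilities in lines 6 and 7 are valid. Write $\pi=\pi(x)$. One pass through the loop keeps the proposal with probability $1/3$ and discards it with probability $\frac23\big(\frac12+(t-1)\pi\big)$. So it is eventually kept with probability $1/(2+2(t-1)\pi)$, after at most three passes on average.

The proposals of the tail cells form independent Poisson processes on $(0,\Lambda)$ with rates $2\pi(x)$. The kept proposals therefore form independent Poisson processes with rates $\pi/(1+(t-1)\pi)$. For $t\le\Lambda$, the cell $x$ has no kept proposal by time $t$ with probability
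$$\exp\Big(-\int_0^t\frac{\pi\,dy}{1+(y-1)\pi}\Big)=\frac{1-\pi}{1+(t-1)\pi}=1-p_x(t).$$

*Preprocessing.* Distinct values $\rho_k$ differ by at least $2^{-O(w)}$, so they can be sorted as $O(w)$-bit integers in $O(K)$ time. The masks, the numbers $W_k$ and the $O(1)$ streams used below also take $O(K)$ time.

*Line 1.* Draw $i\ge0$ with probability $2^{-i-1}$. Accept it if coins of biases $1,1/2,\dots,1/i$ all succeed, and otherwise start again. This gives a Poisson$(1/2)$ variable in $O(1)$ expected time. For a mean $\lambda$, choose a positive integer $n\in[2\lambda,2\lambda+2]$. Add $n$ such variables and retain each unit with probability $2\lambda/n$. The expected cost is $O(1+\lambda)$.

*Line 3.* Let $z$ have depth $k$. The tail cells whose first non-modal symbol after level $k$ occurs at level $j$ have total probability
$$h(z)u_j(1+W_j)=h(z)(W_{j-1}-W_j).$$
Use a stream whose lanes follow the sorted order. Lane $j$ has bias $u_j(1+W_j)/W_{j-1}=1-W_j/W_{j-1}$, or 0 if $W_{j-1}=0$. The product telescopes, so the first 1 after lane $k$ is at lane $j$ with probability $(W_{j-1}-W_j)/W_k$, as required. The same stream serves every $k$.

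Put modes at the levels strictly between $k$ and $j$. Choose the non-modal symbol $x_j$ with probability $r_j(x_j)/u_j$, using at most $q$ coins. Take the levels after $j$ from a symbol draw, by masking.

*Line 6.* We have
$$\frac{\pi(x)}\tau=\frac{h(z)r_j(x_j)}\tau\prod_{i>j}r_i(x_i).$$
The first factor is at most $h(z)\rho_{k+1}/\tau\le1$, and we flip it as one coin. For the product, draw for each symbol $a$ a fresh coin word $R^a$ with bias $r_i(a)$ at level $i$. Check that $I^a\wedge\neg R^a$ vanishes at all levels after $j$, for every $a$. This succeeds with probability $\prod_{i>j}r_i(x_i)$.

Each proposal thus uses an expected $O(1)$ operations and coin words. Line 8 uses hashing. Its comparisons of times are covered by Lemma 4 below. ∎

**Proof of Theorem 2:** The boxes that reach line 4 partition the cells, and each has key at most $1/2$. Their heads are flipped independently with the correct probabilities. By Lemma 3, each tail cell is output independently with probability $p_x(1)=\pi(x)$. The output is therefore exact.

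A split box has $\kappa>1/3$ or $D>3K/4$. By Lemma 2, at most $H\le3\mu$ boxes are of the first kind. Boxes of equal depth are disjoint, so each of the depths $0,\dots,K-1$ has at most $4\mu/(3K)$ boxes of the second kind. Hence $O(1+\mu)$ boxes are visited. Each is obtained from its parent in $O(1)$ time. The tails in the partition have total probability at most $\mu$. Lemma 3 and Theorem 1 now give expected time $O(K+\mu)$.

The stack, the streams and the preprocessed data take $O(K)$ words. The number of proposals in one box is Poisson with mean at most $2K$. By the exponential Markov inequality, it exceeds $c'K$ with probability at most $e^{(4-c')K}$. There are at most $q^K$ boxes in the partition. For a large constant $c'$, all hash tables therefore have size $O(K)$ with probability $1-O(1/N_v)$, and only one exists at a time.

The expected number of coin flips and other elementary draws is $2^{O(w)}$. Each needs a refinement, or more than $O(1)$ words, with probability $O(w2^{-cw})$. For large $c$, this never happens, with probability $1-O(1/N_v)$. ∎

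**Proof of Theorem 3:** In the model, the live edges of $G_\ell$ occur independently, with $s_\ell$ times their KPGM probabilities. Lines 1 and 2 produce exactly this distribution. To apply Theorem 2 with the same word length, pad the $\ell$ seeds with seeds that have one entry equal to 1 and all others 0.

Consider an edge of $G_{j-1}$. Its children are present and live independently, with probabilities $\theta_j(a)s_j$. It is live exactly when at least one child is. Given the set of live children, their subtrees are independent, and each is conditioned only on being live.

Suppose the edge is live and no child before $a$ is live. Then child $a$ is live with probability
$$\frac{\theta_j(a)s_j}{1-\prod_{a'\ge a}(1-\theta_j(a')s_j)}.$$
Expanding the denominator according to the first success and cancelling $s_j$ gives (3). Given the least live child, the later children are unconditioned. So level $j$ of the words $F^a,Z^a$ generates the set of live children with the correct distribution. The algorithm uses a different pair of draw and level for each live edge, so these sets are independent. This proves exactness.

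Let $\mu_\ell=\prod_{k\le\ell}S_k\le q^K$. Distinct live edges of $G_\ell$ have distinct descendants in $G_K$, so $s_\ell\mu_\ell\le\mu$. Line 1 therefore produces an expected $\bar s\mu_\ell\le\mu+1$ edges. Each pop outputs a new edge, and each push or pop uses $O(1)$ operations and coin words. The expected time is $O(K+\mu)$.

Levels on the stack are nondecreasing from bottom to top. After a pop at level $k$, only levels above $k$ are pushed, each at most $q-1$ times. So the stack never holds more than $(q-1)K$ entries. The rest of the memory bound follows as in Theorem 2. ∎

**Proof of Theorem 4:** Let $\nu$ be the target distribution on $m$-sets, and let $a(t)$ be the probability that exactly $m$ items arrive by time $t$. We write $p_x$ for $p_x(t)$. Since $p_x/(1-p_x)=to_x$, the set of arrivals by time $t$ equals a given $m$-set $E$ with probability $a(t)\nu(E)$. Put
$$d\omega=a(t)\,dt/t,\qquad g_E(t)=\sum_{x\in E}(1-p_x).$$
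As $dp_x/dt=p_x(1-p_x)/t$, the first $m$ arrivals $E$, the last of them $e$, and its time $t$ have joint distribution
$$\nu(E)\,(1-p_e)\,d\omega.\tag{6}$$

*Exactness.* Multiply (6) by (5), average over $f$, and sum over $e\in E$. Since $|E\setminus M|=|M\setminus E|$, every $f\in M$ receives total weight one. Hence
$$\Pr(E\text{ is drawn and accepted})=\frac{\nu(E)}\gamma\int_0^\Lambda g_M\,d\omega.\tag{7}$$
The integral does not depend on $E$. This proves the first claim.

*Acceptance.* Let $M^*$ consist of $m$ items of largest odds. Put $g=g_{M^*}$ and $g'=\sum_{x\notin M^*}p_x$. For an $m$-set $E$ define
$$\Delta_E=\sum_{f\in M^*\setminus E}p_f-\sum_{e\in E\setminus M^*}p_e\ \ge0,$$
and let $\bar\Delta=\mathbb E_\nu\Delta_E$. Then
$$g_E=g+\Delta_E,\qquad\sum_{x\notin E}p_x=g'+\Delta_E.$$
By (6), $T_{(m)}$ has distribution $(g+\bar\Delta)\,d\omega$. An item that has not yet arrived does so at rate $p_x/t$, so $T_{(m+1)}$ has distribution $(g'+\bar\Delta)\,d\omega$. Both have total mass 1. Therefore, for some $\beta$,
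$$\int_0^\infty g\,d\omega=\int_0^\infty g'\,d\omega=\beta,\qquad\int_0^\infty\bar\Delta\,d\omega=1-\beta.\tag{8}$$

The two sums defining $\Delta_E$ have equally many terms. So $\Delta_E$ is at most $\sum_{f\in M^*\setminus E}p_f$, and also at most $\sum_{e\in E\setminus M^*}(1-p_e)$. Multiplying these bounds gives
$$\mathbb E_\nu\Delta_E^2\le\sum_{f\in M^*}\sum_{e\notin M^*}p_f(1-p_e)\;\nu(f\notin E,\ e\in E).$$
Exchanging $e$ and $f$ shows that
$$\nu(f\notin E,\ e\in E)=\frac{o_e}{o_f}\,\nu(f\in E,\ e\notin E)\le\frac{p_e(1-p_f)}{(1-p_e)p_f}.$$
Thus $\mathbb E_\nu\Delta_E^2\le gg'$, and $\bar\Delta\le\sqrt{gg'}\le(g+g')/2$. Integrating and using (8) gives $1-\beta\le\beta$, so $\beta\ge1/2$.

Finally, $g_M\ge g$ and $\int_\Lambda^\infty g\,d\omega\le\Pr(T_{(m)}>\Lambda)$. Summing (7) over $E$ gives the stated bound. ∎

**Proof of Theorem 5:** The split boxes are closed under taking parents, and by Lemma 2 there are at most $32m+H$ of them. Every box of the resulting partition has key at most $\tau\le1/2$. In particular, all cells of probability 1 are heads.

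The two counts in line 4 are products of counts per level, so they take $O(K)$ time. If only $m$ cells have positive probability, Lemma 2 shows that fewer than $m$ boxes have positive key. All of these are split, so all positive cells are heads. Thus line 4 is correct and takes $O(K+m+H)$ time. From now on, $m$ lies strictly between the two counts.

We claim that (4) holds with $\gamma=4$ and that $\Pr(T_{(m)}>\Lambda)\le1/6$. If $e\notin M$ is a head and $f\in M$, then $o_e\le\frac43o_f$ by the choice of $M$. If $\tau=0$, all tails have probability zero and $\Lambda=\infty$, so the claim follows.

Suppose $\tau>0$. Then $32m$ boxes of key at least $3\tau/4$ were split. By Lemma 2, more than $32m$ heads have probability at least $3\tau/4$. So each $f\in M$ has $o_f\ge9\tau/16$. Each tail cell has odds at most $2\tau$, which proves (4).

Let $\lambda$ be the expected number of arrivals by time $\Lambda$. There are two cases.

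- If $\Lambda=1/(2\tau)$, each of those $32m$ heads has $\Lambda\pi\ge3/8$. It arrives with probability at least $\Lambda\pi/(1+\Lambda\pi)>1/4$.
- Otherwise $\Lambda D\ge12m$, and each tail cell arrives with probability at least $\frac23\Lambda\pi$.

In both cases $\lambda\ge8m$. The number of arrivals has variance at most $\lambda$, so Chebyshev's inequality gives
$$\Pr(T_{(m)}>\Lambda)\le\frac{\lambda}{(\lambda-m)^2}\le\frac8{49}<\frac16.$$

Cells of probability 1 arrive at time 0 and belong to both $M$ and $E$. Cells of probability 0 belong to neither. Apply Theorem 4 to the remaining cells, with $m$ reduced accordingly. The output is exact, and each trial accepts with probability at least $\frac14(\frac12-\frac16)=\frac1{12}$.

Whenever $D>0$ we have $\Lambda D\le16m$. By Lemma 3, generating the arrivals of a trial costs an expected $O(m+H)$ operations and coin words. Selecting $E$ and listing $M\setminus E$ fit in the same bound. The two odds in (5) take $O(K)$ time. The trials are independent, so Theorem 1 gives expected total time $O(K+m+H)$. ∎

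**Lemma 4 (arithmetic).** *With floating-point numbers of $O(w)$ bits, every coin bias in Algorithms 2–5 is available. The comparisons of times in a call of Algorithm 2, or in a trial, can be made exactly at unit cost each, plus an expected $O(1)$ in total.*

**Proof of Lemma 4:** The parameters $\tau$, $\Lambda$, $\bar s$ and the integer $n$ in a Poisson draw are defined from stored numbers, so they are known exactly. Every bias can be recomputed in $O(K)$ arithmetic operations from these parameters, the seeds and at most one time. It suffices to show that this loses $O(w)$ bits of precision. Mantissas of $(jc+c_0)w$ bits, for a constant $c_0$, then meet the requirement of stage $j$.

An addition, multiplication or division of nonnegative numbers increases the largest relative error by at most a constant factor. So $O(K)$ such operations lose $O(w)$ bits. This covers $h$, $W_k$, $D(z)$, the Poisson means and the biases in lines 3 and 6 of Algorithm 2. Subtractions occur in three places.

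- The number $1-\pi(x)$ is either 0 or at least $2^{-O(w)}$, because every seed entry below 1 is at most $1-2^{-O(w)}$. So the cases can be told apart, and the odds lose $O(w)$ bits.
- Line 7 of Algorithm 2 needs only absolute accuracy, and $t\tau\le1/2$.
- The map from $s_k$ to $s_{k-1}$ is $q$-Lipschitz, so absolute errors grow by at most $2^{O(w)}$. The divisor $\bar s$ and the denominator in (3) are at least $2^{-O(w)}$.

A uniform variable $U$ that defines a time is generated in floating-point form. A fair bit says which of $U$ and $1-U$ is smaller. A geometric variable gives the exponent of that number, and its mantissa is drawn on demand. Times are therefore known to any required relative accuracy. This also covers (5).

Now condition on the number $n$ of heads and proposals in a call or trial. The times 0 and $\infty$ are recognized exactly. The other candidate times are independent, and their logarithms have densities at most 1. So the probability that two of them, or one of them and $\Lambda$, agree to relative accuracy $O(2^{-jcw})$ is $O(n^22^{-jcw})$. There are $O(n)$ comparisons, and $\mathbb En^3=2^{O(w)}$. The expected cost of all refinements is at most
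$$\mathbb En^3\sum_{j\ge1}(jw)^{O(1)}2^{-jcw},$$
which is $O(1)$ for large $c$. ∎

**Proof of Theorem 6:** Round $t$ up to an integer. For $p$ in the grid $\{1/K,\dots,K/K\}^K$, take
$$\Theta_k=\begin{bmatrix}1-p_k&1-p_k\\p_k&p_k\end{bmatrix}.$$
Then $\mu=N_v$. The source vertex of a sampled cell has the distribution $P_p$ of independent bits with biases $p_k$.

A *transcript* is the sequence of addresses and contents read in a call. With probability at least $1/2$, a call makes at most $2t$ reads. For a fixed table, the addresses determine the transcript. So each $p$ has a transcript $\sigma(p)$ of length at most $2t$ and probability at least $\eta=\frac12(A+1)^{-2t}$.

Suppose $\sigma(p)=\sigma(p')$. The same random strings produce this transcript on both tables, and they give the same outputs. Hence
$$\eta\le\sum_v\min\{P_p(v),P_{p'}(v)\}\le\prod_k\Big(\sqrt{p_kp'_k}+\sqrt{(1-p_k)(1-p'_k)}\Big)\le e^{-\|p-p'\|_2^2/2}.$$
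The last step holds because factor $k$ is at most $\sqrt{1-(p_k-p'_k)^2}$. Thus $\|p-p'\|_2\le R$, where $R^2=2\ln(1/\eta)=O(t\log A)$ and $R\ge1$.

The integer vector $K(p-p')$ then has $\ell_1$ norm at most $RK^{3/2}$. So the number of grid points that share a transcript is at most
$$2^K\binom{\lfloor RK^{3/2}\rfloor+K}{K}\le\big(4eR\sqrt K\big)^K.$$
There are at most $(A2^w+1)^{2t}\le2^{4tw}$ transcripts of length at most $2t$. Therefore
$$K^K\le2^{4tw}\big(4eR\sqrt K\big)^K.$$
Since $w=O(K)$, this gives $R^2\ge K2^{-O(t)}$, and so $\log_2A\ge K2^{-O(t)}$. ∎
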